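# A SHORT CONVERGENCE PROOF FOR THE POPOV SUBGRADIENT EXTRAGRADIENT ALGORITHM IN 2-UNIFORMLY CONVEX SPACES WITH WEAKLY SEQUENTIALLY CONTINUOUS DUALITY MAPPING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Ogbuisi's convergence theorem for the Popov subgradient extragradient algorithm for pseudomonotone equilibrium problems of Lipschitz type in 2-uniformly convex Banach spaces. One inequality and one limit give both the weak convergence of the iterates and the strong convergence of their generalized projections onto the solution set. The conditions on the bifunction and the step size are unchanged, and smoothness replaces uniform smoothness. We assume that the duality mapping is weakly sequentially continuous and that the half-spaces of the algorithm contain the feasible set. The original proof uses both assumptions, although its statement omits them. We show by examples that the statement is false without either one.

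**Keywords.** Popov's method; Subgradient extragradient algorithm; Pseudomonotone bifunction; Generalized projection; Duality mapping.

**2010 Mathematics Subject Classification.** 47J25, 65K15, 90C25.

## 1. Introduction

Consider a real Banach space $E$, a nonempty closed convex set $C\subset E$ and a bifunction $f:E\times E\to\mathbb R$. The equilibrium problem, in the terminology of Blum and Oettli [1], is to

$$\text{find } p\in C \text{ with } f(p,z)\ge 0 \text{ for every } z\in C. \tag{1.1}$$

We write $S=EP(f,C)$ for its solution set. Convex minimization and variational inequalities are special cases.

The extragradient method of Tran *et al.* [2] treats (1.1) by solving two convex programs over $C$ per iteration, with two different first arguments of $f$. An idea of Popov [3] allows both programs to use the same first argument, and an idea of Censor, Gibali and Reich [4] replaces $C$ by a half-space in one of them. Malitsky and Semenov [5] combined these ideas for variational inequalities, and Hieu [6] did so for equilibrium problems in Hilbert spaces. Ogbuisi [7, Theorem 4.2] carried the method to 2-uniformly convex and uniformly smooth spaces. His conclusion is that the iterates converge weakly to a solution, which is also the strong limit of their generalized projections onto $S$.

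The proof in [7] starts from a one-step estimate at points of $S$ and continues with three separate arguments. A second estimate, together with uniform continuity of the duality mapping $J$, shows that weak cluster points are solutions. Two applications of an Opial-type lemma show that there is only one such point. Finally, a Cauchy sequence argument based on two projection lemmas, as in Iiduka and Takahashi [8], gives the limit of the projections.

Our aim is to replace all three arguments by the computation of one limit. We keep the one-step estimate at every point of $C$ and let $n\to\infty$ along a subsequence with weak limit $p$. This shows that $p\in S$ and that the limit $V$ of the Lyapunov functions satisfies $V(z)=V(p)+\phi(z,p)$ on $S$, where $\phi$ is the functional (2.1). One further line shows that the projections converge to $p$, so $p$ is unique.

The ingredients have precedents. The one-step estimate is the computation of [3, 6, 7] with one term retained. For finite-dimensional saddle-point problems it appears in this form in Orabona [9, Lemma 4]. The formula for $V$ is the identity behind Opial's lemma [10], and a version of it occurs inside the proof of [7, Lemma 2.5]. In Hilbert spaces, the projections of a Fejér monotone sequence are known to converge to its asymptotic center (see [11, Fact 3.3]). Our contribution is to draw every conclusion from the same limit, which also removes the need for uniform smoothness.

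Two assumptions used in [7] are missing from the statement there. The first is weak sequential continuity of $J$, which enters through [7, Lemma 2.5] and the last limit in the proof. The second is that the subgradient is chosen so that the half-space contains $C$, which is what permits the substitution leading to [7, (4.8)]. We state both explicitly. Examples 4.4 and 4.5 show that the theorem fails if either is dropped.

## 2. Preliminaries

Throughout, $E$ is a real, smooth and 2-uniformly convex Banach space. In particular, it is reflexive. Weak convergence is denoted by $\rightharpoonup$. The normalized duality mapping $J:E\to E^*$ is the Gâteaux derivative of $\frac12\|\cdot\|^2$, and Alber's functional [12] is

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2. \tag{2.1}$$

As in [7], the 2-uniform convexity constant of $E$ is a number $c>0$ such that (see [13])

$$\phi(x,y)\ge c\|x-y\|^2,\quad \forall x,y\in E. \tag{2.2}$$

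For a nonempty closed convex set $K$, the generalized projection $\Pi_Kx$ is the minimizer of $\phi(\cdot,x)$ on $K$. The convergence proof uses only this definition and the following standard optimality condition.

**Lemma 2.1.** *Let $K\subset E$ be nonempty, closed and convex, let $g:E\to\mathbb R$ be convex and subdifferentiable, and let $x\in E$. Then $g+\frac12\phi(\cdot,x)$ has a unique minimizer on $K$. A point $u\in K$ is this minimizer if and only if some $w\in\partial g(u)$ satisfies*

$$\langle z-u,Jx-w-Ju\rangle\le0,\quad\forall z\in K. \tag{2.3}$$

*In that case,*

$$\phi(z,u)+\phi(u,x)-\phi(z,x)\le 2\big(g(z)-g(u)\big),\quad\forall z\in K. \tag{2.4}$$

*Proof.* Being subdifferentiable, $g$ is lower semicontinuous, and hence continuous [14, Chapter 3]. The objective is strictly convex and coercive, so it has a unique minimizer on $K$. The derivative of $\frac12\phi(\cdot,x)$ at $u$ is $Ju-Jx$, so the sum rule for subdifferentials [14, Chapter 3] gives the criterion (2.3). By (2.1), the left side of (2.4) equals $2\langle z-u,Jx-Ju\rangle$, which is at most $2\langle z-u,w\rangle\le2(g(z)-g(u))$. □

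## 3. The Method

The following conditions are those of [7].

**Condition B:**

(B1) For $x,y\in C$, we have $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le0$ (pseudomonotonicity).

(B2) There are $L_1,L_2\ge0$ such that, for all $x,y,z\in E$,
$$f(x,z)-f(x,y)-f(y,z)\le L_1\|x-y\|^2+L_2\|y-z\|^2.$$

(B3) For each $z\in C$, the function $f(\cdot,z)$ is weakly sequentially upper semicontinuous on $C$.

(B4) For each $x\in C$, the function $f(x,\cdot)$ is convex and subdifferentiable on $E$.

(B5) The step size $\lambda>0$ satisfies $\delta:=c-\lambda(4L_1+2L_2)>0$.

(B6) $S\ne\emptyset$.

The projection $\Pi_S$ is well defined, because $S$ equals the closed convex set $M=\{u\in C: f(y,u)\le0\ \ \forall y\in C\}$. We recall Minty's classical argument. By (B1), $S\subset M$. Conversely, for $u\in M$, $z\in C$ and $u_t=(1-t)u+tz$ with $0<t<1$, convexity gives $0=f(u_t,u_t)\le tf(u_t,z)$. Dividing by $t$ and letting $t\to0$, we get $f(u,z)\ge0$ from (B3).

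**Algorithm 3.1.** Initialization: Given $x_0\in E$ and $y_0\in C$, put

$$x_1=\arg\min_{y\in C}\{\lambda f(y_0,y)+\tfrac12\phi(y,x_0)\},\qquad y_1=\arg\min_{y\in C}\{\lambda f(y_0,y)+\tfrac12\phi(y,x_1)\}.$$

For $n\ge1$, repeat the following steps.

Step 1. Take $w_n\in\partial f(y_{n-1},\cdot)(y_n)$ such that

$$C\subset T_n:=\{z\in E:\langle z-y_n,Jx_n-\lambda w_n-Jy_n\rangle\le0\}.$$

Step 2. Put

$$\begin{cases}x_{n+1}=\arg\min_{y\in T_n}\{\lambda f(y_n,y)+\frac12\phi(y,x_n)\},\\ y_{n+1}=\arg\min_{y\in C}\{\lambda f(y_n,y)+\frac12\phi(y,x_{n+1})\}.\end{cases}$$

By Lemma 2.1, all the minimizers exist, and the optimality condition for $y_n$ supplies a subgradient as required in Step 1. The case $T_n=E$ is allowed. In [7] the iteration stops if $y_{n+1}=y_n=x_{n+1}$, in which case (2.4) gives $y_n\in S$. We let it run indefinitely.

## 4. Main results

For $n\ge1$ and $z\in E$, define

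$$V_n(z)=\phi(z,x_n)+4\lambda L_1\|x_n-y_{n-1}\|^2.$$

**Lemma 4.1.** *Under Condition B, the iterates of Algorithm 3.1 satisfy, for all $z\in C$ and $n\ge1$,*

$$V_{n+1}(z)-V_n(z)+\delta\big(\|x_{n+1}-y_n\|^2+\|y_n-x_n\|^2\big)\le2\lambda f(y_n,z). \tag{4.1}$$

*Proof.* By the definition of $T_n$ and (2.3), the point $y_n$ minimizes $\lambda f(y_{n-1},\cdot)+\frac12\phi(\cdot,x_n)$ on $T_n$. Since $z$ and $x_{n+1}$ lie in $T_n$, we may apply (2.4) on $T_n$ to both minimizers $x_{n+1}$ and $y_n$:

$$\begin{aligned}\phi(z,x_{n+1})+\phi(x_{n+1},x_n)-\phi(z,x_n)&\le2\lambda\big(f(y_n,z)-f(y_n,x_{n+1})\big),\\ \phi(x_{n+1},y_n)+\phi(y_n,x_n)-\phi(x_{n+1},x_n)&\le2\lambda\big(f(y_{n-1},x_{n+1})-f(y_{n-1},y_n)\big).\end{aligned}$$

Add these, using (2.2) on the left and (B2) on the right:

$$\begin{aligned}&\phi(z,x_{n+1})-\phi(z,x_n)+c\|x_{n+1}-y_n\|^2+c\|y_n-x_n\|^2\\&\qquad\le2\lambda f(y_n,z)+2\lambda L_1\|y_n-y_{n-1}\|^2+2\lambda L_2\|x_{n+1}-y_n\|^2.\end{aligned}$$

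Since $\|y_n-y_{n-1}\|^2\le2\|y_n-x_n\|^2+2\|x_n-y_{n-1}\|^2$, this gives (4.1). □

**Theorem 4.2.** *Let $E$ be a smooth, 2-uniformly convex Banach space whose duality mapping $J$ is weakly sequentially continuous. Let $C\subset E$ be nonempty, closed and convex, and assume Condition B. Then the sequences $\{x_n\}$ and $\{y_n\}$ of Algorithm 3.1 converge weakly to the same point $p\in S$, and $\Pi_Sx_n\to p$ in norm.*

*Proof.* For $u\in S$, (B1) gives $f(y_n,u)\le0$. By (4.1), $V_n(u)$ therefore decreases to a limit $V(u)\ge0$, and

$$\|x_{n+1}-y_n\|\to0,\qquad\|y_n-x_n\|\to0.$$

In view of (2.2), both $\{x_n\}$ and $\{y_n\}$ are bounded.

Take any weakly convergent subsequence $y_{n_k}\rightharpoonup p$. Then $p\in C$, and both $Jx_{n_k}$ and $Jx_{n_k+1}$ converge weakly to $Jp$. By (2.1),

$$V_n(z)=V_n(u)+\|z\|^2-\|u\|^2-2\langle z-u,Jx_n\rangle, \tag{4.2}$$

and so

$$\lim_{k\to\infty}V_{n_k}(z)=\lim_{k\to\infty}V_{n_k+1}(z)=V(u)+\phi(z,p)-\phi(u,p),\quad\forall z\in C,\ u\in S. \tag{4.3}$$

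As the two limits agree, (4.1) yields

$$\liminf_{k\to\infty}f(y_{n_k},z)\ge0,\quad\forall z\in C. \tag{4.4}$$

Hence $p\in S$ by (B3).

We may now take $u=p$ in (4.3), which gives $V(z)=V(p)+\phi(z,p)$ for all $z\in S$. The point $z_n=\Pi_Sx_n$ minimizes $V_n$ on $S$, so $V(z_n)\le V_n(z_n)\le V_n(p)$. Consequently,

$$c\|z_n-p\|^2\le\phi(z_n,p)=V(z_n)-V(p)\le V_n(p)-V(p)\to0.$$

Thus the whole sequence $\{z_n\}$ converges in norm, and every weakly convergent subsequence of $\{y_n\}$ has the limit $p=\lim z_n$. By reflexivity, $y_n\rightharpoonup p$, and hence $x_n\rightharpoonup p$. □

The rest of this section concerns the two assumptions left implicit in [7].

**Remark 4.3.** Suppose that $E$ is uniformly smooth, and drop the weak sequential continuity of $J$. Then $J$ is uniformly continuous on bounded sets, so $\|Jx_{n+1}-Jx_n\|\to0$. By (4.2), $V_{n+1}(z)-V_n(z)\to0$ for every $z\in C$. Thus (4.4) still holds, and every weak subsequential limit lies in $S$. If (1.1) has a unique solution, all conclusions of Theorem 4.2 follow. In general they do not, as we now show.

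**Example 4.4.** *Without weak sequential continuity of $J$, the iterates may fail to converge weakly, even if $E$ is 2-uniformly convex and uniformly smooth and Condition B holds.*

Let $H=\ell^2$, with inner product $(\cdot,\cdot)$ and norm $|\cdot|$. We use the following result of Güler [15] (see also [16]). There are a proper lower semicontinuous convex function $g_0$ on $H$ and a sequence $\{h_n\}_{n\ge0}$, with $h_{n-1}-h_n\in\partial g_0(h_n)$ for $n\ge1$, which converges weakly but not in norm to a minimizer of $g_0$.

After translations, $h_n\rightharpoonup0$ and $g_0(0)=\min g_0=0$. Put

$$g(h)=\sup_{n\ge1}\max\{0,\ g_0(h_n)+(h_{n-1}-h_n,h-h_n)\}.$$

Then $0\le g\le g_0$ and $g(h_n)=g_0(h_n)$ for $n\ge1$. The slopes are bounded, so $g$ is a finite, Lipschitz, convex function. It is minimized at $0$, and $h_{n-1}-h_n\in\partial g(h_n)$.

Choose a subsequence with $|h_{n_j}|\to r>0$ such that the projection of $h_{n_j}$ onto the span of its predecessors tends to $0$. The Gram–Schmidt process gives an orthonormal sequence $\{e_j\}$ with $|h_{n_j}-re_j|\to0$. The continuous cubic form $P(h)=\sum_j(-1)^j(h,e_j)^3$ then satisfies $P(h_{n_j})=(-1)^jr^3+o(1)$.

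On the Hilbert space $X=\mathbb R\times H$, define

$$R(s,h)=\frac{sP(h)}{s^2+|h|^2},\qquad R(0,0)=0.$$

This function is even and 2-homogeneous, and its second derivative is bounded on $X\setminus\{0\}$. Hence $\nabla R$ is Lipschitz. Fix $\varepsilon>0$ such that $\varepsilon\nabla R$ is $\frac12$-Lipschitz, and let $\psi=\frac12|\cdot|^2+\varepsilon R$. Then $G=\nabla\psi$ is Lipschitz and strongly monotone, and $\sqrt{2\psi}$ is an equivalent norm on $X$. Let $E$ be $X$ with the dual of this norm. Its duality mapping $J=G^{-1}$ is again strongly monotone and Lipschitz, so $E$ is 2-uniformly convex and uniformly smooth.

Take $C=E$, $\lambda=1$ and $f((s,h),(t,k))=g(k)-g(h)$. Condition B holds with $L_1=L_2=c/7$. Put $u_n=G(0,h_n)$. Then $Ju_{n-1}-Ju_n=(0,h_{n-1}-h_n)$ is a subgradient of every $f(x,\cdot)$ at $u_n$. By Lemma 2.1, the algorithm started at $x_0=y_0=u_0$ gives

$$x_n=u_n,\qquad y_n=u_{n+1},\qquad w_n=Jx_n-Jy_n,\qquad T_n=E\qquad(n\ge1).$$

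The first coordinate of $x_{n_j}$ is $\varepsilon P(h_{n_j})/|h_{n_j}|^2=(-1)^j\varepsilon r+o(1)$. Therefore $\{x_n\}$ has no weak limit.

**Example 4.5.** *If Step 1 allows an arbitrary subgradient, without requiring $C\subset T_n$, the conclusion fails even in the Euclidean plane.*

Identify $E=\mathbb R^2$ with $\mathbb C$. Let $C$ be the closed unit disc, let $d(y)=\max\{|y|-1,0\}$, and put

$$f(x,y)=\langle ix,y\rangle+8d(y)-8d(x).$$

Condition B holds with $c=1$, $L_1=L_2=\frac12$, $\lambda=\frac14$ and $S=\{0\}$. The point $y_n$ is the projection of $v_n=x_n-\frac i4y_{n-1}$ onto $C$. Start from $y_0=1$ and $x_0=1+\frac i4$, so that $v_1=1-\frac i4$.

Suppose that $1\le|v_n|\le2$. Then $|y_n|=1$, and we may choose the subgradient $w_n=iy_{n-1}+8y_n$. Since $x_n-\lambda w_n-y_n=(|v_n|-3)y_n$, we get $T_n=\{z:\langle z,y_n\rangle\ge1\}$. By Lemma 2.1, $y_n$ and $x_{n+1}$ are the images of $x_n-\frac i4y_{n-1}$ and $x_n-\frac i4y_n$ under the proximal mapping

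$$v\mapsto\arg\min_{y\in T_n}\{2d(y)+\tfrac12|y-v|^2\}.$$

This mapping is nonexpansive, so $|x_{n+1}-y_n|\le\frac12$. It follows that

$$1\le\langle x_{n+1},y_n\rangle=\langle v_{n+1},y_n\rangle\le|v_{n+1}|\le1+\tfrac12+\tfrac14<2.$$

By induction, $|y_n|=1$ for all $n$, so $\{y_n\}$ does not converge to the only solution.

## 5. Applications

For an operator $A:E\to E^*$ and $f(x,y)=\langle y-x,Ax\rangle$, problem (1.1) is the variational inequality

$$\text{find } p\in C\text{ with }\langle z-p,Ap\rangle\ge0\text{ for every }z\in C. \tag{5.1}$$

The only subgradient in Step 1 is $w_n=Ay_{n-1}$, so the inclusion $C\subset T_n$ is automatic. Step 2 becomes

$$x_{n+1}=\Pi_{T_n}J^{-1}(Jx_n-\lambda Ay_n),\qquad y_{n+1}=\Pi_CJ^{-1}(Jx_{n+1}-\lambda Ay_n).$$

The same proof covers the operators considered in [7, Section 5], without assuming (B3).

**Corollary 5.1.** *Let $E$ and $C$ be as in Theorem 4.2. Let $A$ be $L$-Lipschitz on $E$, and pseudomonotone and weakly sequentially continuous on $C$. If the solution set $S$ of (5.1) is nonempty and $0<\lambda<c/(3L)$, then $\{x_n\}$ and $\{y_n\}$ converge weakly to a point $p\in S$, and $\Pi_Sx_n\to p$ in norm.*

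*Proof.* Conditions (B1), (B2) and (B4)–(B6) hold with $L_1=L_2=L/2$. Condition (B3) was used twice. In Section 3 it was applied along a segment, where continuity of $A$ suffices. It was also used to deduce $p\in S$ from (4.4), and we replace that step as follows.

Suppose that $\langle z-p,Ap\rangle<0$ for some $z\in C$, and let $p_t=p+t(z-p)$ with $0<t<1$. By (4.4) and $Ay_{n_k}\rightharpoonup Ap$,

$$f(y_{n_k},p_t)=f(y_{n_k},z)-(1-t)\langle z-p,Ay_{n_k}\rangle>0$$

for all large $k$. Pseudomonotonicity gives $\langle y_{n_k}-p_t,Ap_t\rangle\le0$, and in the limit $\langle z-p,Ap_t\rangle\ge0$. Letting $t\to0$ contradicts the choice of $z$. □
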